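# The Exact Power of Vacillation in Language Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case proved that a machine learning from positive data can learn more with $n+1$ correct final grammars than with $n$ final grammars, even if the latter may each make finitely many mistakes. We determine how much more. A team of $m$ machines, each allowed $n$ final grammars with finitely many mistakes, can replace every machine that uses $b$ correct final grammars if and only if $b<(n+1)^m$. Case's separation is the instance $m=1$.

For each $b$, one uniformly decidable class of regular languages, defined without self-reference, witnesses all the failures. The threshold is unchanged if the team has any oracle that is not high, and it disappears for every high oracle.

For a single coin-tossing machine, the best probability with which $n$ final grammars can replace $n+1$ is exactly $(n+1)/(n+2)$. We find the best probability for replacing $b$ by $n$ whenever $n=1$ or $b\le n(n+1)$, and to within a factor of two in all other cases.

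## 1 Introduction

In the model of Gold [Gol67], a machine reads a *text*, a listing of the members of a language, and keeps conjecturing grammars. It succeeds if its conjectures settle on one correct grammar. Osherson and Weinstein [OW82] showed that more can be learned if the machine may vacillate forever among finitely many correct grammars. When negative data are also supplied, nothing is gained [BP73, CS83].

Write $\mathbf{TxtFex}^a_b$ for the collection of classes learnable from text with at most $b$ final grammars, each making at most $a$ mistakes, where $*$ means finitely many. The main theorem of Case [Cas99] exhibits a self-referential class witnessing

$$\mathbf{TxtFex}^0_{n+1}\not\subseteq\mathbf{TxtFex}^*_n. \tag{1}$$

The defeated learner in (1) is a single deterministic machine. We allow it three standard kinds of help: teammates [Smi82], coin tosses [Pit89], and an oracle. Our main theorem (Theorem 1 in Section 3) says that $m$ machines with $n$ final grammars each are worth exactly $(n+1)^m-1$ final grammars. It also says that the oracles which change this are precisely the high ones. Theorem 2 gives sharp bounds for coin tossing. Theorem 3 shows that the team needs no mistakes when $n=1$, but that no fixed bound on mistakes suffices when $m=n=2$.

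The closest earlier work on replacing vacillation by teams is that of Carlucci, Case, Jain and Stephan [CCJS08]. In studying non-U-shaped learning, they simulate $b$ final grammars by $b$ non-vacillating machines of which one succeeds, and by $b+1$ of which two succeed. The latter gives success probability $2/(b+1)$. We show that, for unrestricted non-vacillating machines, the optimal team size is $\lceil\log_2(b+1)\rceil$ and the optimal probability is asymptotic to $2/\log_2 b$. We know of no earlier determination of these quantities for general $b$.

Jain and Sharma [JS95, JS96] treat the opposite problem of replacing a team by one machine. They find the cut-off ratios $2/3$ for one final grammar and $5/6$ for two. Uniformly r.e. witnesses for some vacillatory separations are known [Ber13, BGJ+20]. Kummer [Kum94] asked, for finite learning, which oracles overcome a noninclusion between teams. Charikar, Pabbaraju and Tewari [CPT25] characterize identification with lists of guesses when computability is not required. Our separations, by contrast, depend on computability.

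Section 4 reduces the lower bounds to covering problems on finite trees. Section 5 prepares the simulations by sorting r.e. sets. Section 6 completes the proofs, and Section 7 lists what remains open.

## 2 Preliminaries

$\mathbf N$ is the set of natural numbers. $W_p$ is the r.e. set with grammar $p$ in a fixed acceptable numbering, and $W_{p,s}$ is the finite part enumerated by stage $s$. We write $L=^aL'$ if the symmetric difference $L\triangle L'$ has at most $a$ elements, and $L=^*L'$ if it is finite.

An oracle $A$ is *high* if $\emptyset''\le_T A'$. We use the Limit Lemma and the following standard facts [Soa87]. The sets $\{e\mid W_e\text{ is finite}\}$ and $\{(p,q)\mid W_p=W_q\}$ are Turing equivalent to $\emptyset''$. The relation $\mathrm{card}(W_e)=s$ is decidable in $\emptyset'$.

A *text* for $L$ is an infinite sequence over $\mathbf N\cup\{\#\}$ whose *content*, the set of numbers occurring in it, is $L$. $T[s]$ is the initial segment of $T$ of length $s$. The letters $\sigma,\tau$ denote finite sequences, and $\sigma\subseteq\tau$ means that $\tau$ extends $\sigma$. We say $\sigma$ is *in* $L$ if $\mathrm{content}(\sigma)\subseteq L$. A *learning function* is a total computable map from finite sequences to grammars.

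**Definition 1** $\mathbf F$ *$(a,n)$-succeeds* on a text $T$ for $L$ if there is a set $D$ of at most $n$ grammars such that $W_p=^aL$ for all $p\in D$, and $\mathbf F(T[s])\in D$ for all but finitely many $s$. A class is in $\mathbf{TxtFex}^a_n$ if some learning function $(a,n)$-succeeds on every text for every member.

**Definition 2** A class is in $\mathbf{Team}_m\mathbf{TxtFex}^a_n$ if there are $m$ learning functions such that, on every text for every member, at least one of them $(a,n)$-succeeds.

The successful team member may depend on the text. In our simulations it depends only on the language, so the results hold under either convention.

**Definition 3** Let $\Omega$ be $\{0,1\}^{\mathbf N}$ with the fair-coin measure, or a finite set with the uniform measure. A *randomized learning function* is an algorithm that computes a grammar $\mathbf F^\omega(\sigma)$ for every $\omega\in\Omega$ and every $\sigma$. A class is in $\mathbf{Prob}_\theta\mathbf{TxtFex}^a_n$ if, for some such algorithm, $\mathbf F^\omega$ $(a,n)$-succeeds with probability at least $\theta$ on every text for every member.

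The suffix $[A]$ on a criterion means that the learners may consult $A$. Their conjectures remain ordinary grammars.

A team of $m$ is a randomized learning function with $\mathrm{card}(\Omega)=m$ and $\theta=1/m$. A coin-tossing learner can choose among finitely many learning functions with prescribed rational probabilities. It divides the unit interval accordingly and follows the choice indicated by longer and longer prefixes of the binary real $\omega$. That choice settles almost surely.

For a finite set $E$, put
$$\mathrm{agr}(E,T[s])=\min\bigl(\{s\}\cup(E\triangle\,\mathrm{content}(T[s]))\bigr).$$

**Remark 1** Suppose finite sets $E_s$ converge pointwise to $U$, and $T$ is a text for $L$. If $U=L$, then $\mathrm{agr}(E_s,T[s])\to\infty$. Otherwise it is eventually equal to $\min(U\triangle L)$. So if a fixed list of $b$ grammars contains one for $L$, then outputting a listed $p$ that maximizes $\mathrm{agr}(W_{p,s},T[s])$ $(0,b)$-succeeds on $T$.

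From now on $b,m,n$ are positive integers.

## 3 Results on Reducing Vacillation

This section states the three theorems. Their proofs need Sections 4 and 5 and appear in Section 6.

We begin with the witnesses. Fix $b$. For $0\le r\le b$, say that the number $(b+1)y+r$ lies in *row* $y$ and *column* $r$. Let each number $z$ effectively code an array $(z_{i,r})_{0\le i<r<b}$ of grammars, in such a way that every array has a code. Let $\langle\cdot,\cdot,\cdot,\cdot\rangle$ be a computable bijection from $\mathbf N^4$ to $\mathbf N$.

**Definition 4** For $i<b$, let $V_{z,i}$ consist of the numbers whose row $y$ and column $r$ satisfy
$$y\ge z,\qquad r<b,\qquad\text{and}\qquad\bigl[\,r\le i\ \text{ or }\ y<\mathrm{card}(W_{z_{i,r}})\,\bigr].$$
Define $V_{z,i,s}$ in the same way from the sets $W_{z_{i,r},s}$.

If none of the sets $W_{z_{i,r}}$, $i<r<b$, grows after stage $s$, put $C_{z,i,s}=V_{z,i,s}$. Otherwise let $s'>s$ be the first stage at which one grows, and let $C_{z,i,s}$ be $V_{z,i,s}$ together with a *marker*, the number in row $\langle z,i,s,s'\rangle$ and column $b$.

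Let $\mathcal C_b=\{C_{z,i,s}\mid z,s\in\mathbf N,\ i<b\}$.

Thus the members of $\mathcal C_b$ without a marker are exactly the $V_{z,i}$ for which all $W_{z_{i,r}}$, $i<r<b$, are finite. Cutting sets off at $\mathrm{card}(W_e)$ and marking refuted guesses are familiar devices in the study of r.e. and indexed families; compare [BCJ99, JSY09].

**Proposition 1** *$\mathcal C_b$ is a uniformly decidable class of infinite regular languages, and $\mathcal C_b\in\mathbf{TxtFex}^0_b$.*

Proof. Membership in $V_{z,i,s}$ is uniformly decidable, and a potential marker names the stage $s'$ up to which one must check. Each $C_{z,i,s}$ is a finite variant of a nonempty union of residue classes modulo $b+1$. It is therefore infinite, and regular in unary or binary notation.

A learner that sees a marker decodes it and outputs a fixed correct grammar. Until then it takes $z$ to be the row of the least datum and applies Remark 1 to grammars for the uniformly r.e. sets $V_{z,0},\dots,V_{z,b-1}$. □

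Here is the main theorem.

**Theorem 1** *For all $b,m,n$ and every oracle $A$, the following are equivalent.*

1. $\mathbf{TxtFex}^0_b\subseteq\mathbf{Team}_m\mathbf{TxtFex}^*_n[A]$.
2. $\mathcal C_b\in\mathbf{Team}_m\mathbf{TxtFex}^*_n[A]$.
3. *$b<(n+1)^m$, or $A$ is high.*

Taking $m=1$, $b=n+1$ and $A=\emptyset$ gives (1). In particular, the whole vacillatory hierarchy already occurs among the indexed families of Angluin [Ang80].

**Theorem 2** *Suppose $A$ is not high and $0<\theta\le1$. Let $m$ be least with $b<(n+1)^m$. Consider the inclusion*
$$\mathbf{TxtFex}^0_b\subseteq\mathbf{Prob}_\theta\mathbf{TxtFex}^*_n[A].$$

1. *If $n\le b\le n(n+1)$, it holds if and only if $\theta\le \dfrac{b}{2b-n}$.*
2. *If $n=1$, it holds if and only if $\theta\le\dfrac{2}{m+b/2^{m-1}}$.*
3. *In general, it holds if $\theta\le\dfrac1m$ and fails if $\theta>\dfrac{2}{m+b/(n(n+1)^{m-1})}$.*

*The inclusions need no oracle, and $\mathcal C_b$ witnesses the failures.*

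For the parameters of Case's theorem, this gives the following.

**Corollary 1** *No machine with a non-high oracle learns $\mathcal C_{n+1}$ with $n$ final grammars and finitely many mistakes at a success probability above $(n+1)/(n+2)$. That probability is attainable for every class in $\mathbf{TxtFex}^0_{n+1}$.*

**Corollary 2** *Some uniformly decidable class of regular languages in $\mathbf{TxtFex}^0_*$ lies outside $\mathbf{Prob}_\theta\mathbf{TxtFex}^*_n[A]$ for all $n$, all $\theta>0$ and all non-high $A$.*

Proof. Take the languages $\{2b\}\cup\{2x+1\mid x\in L\}$ with $b\ge1$ and $L\in\mathcal C_b$. Proposition 1 is uniform in $b$, which gives the positive assertions. By translating texts and grammars, a learner for this class yields one for each $\mathcal C_b$ with the same $\theta$ and $n$. But the upper bound in Theorem 2(3) tends to $0$ as $b$ grows. □

The last theorem concerns the mistakes allowed to the team.

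**Theorem 3**

1. *$\mathbf{TxtFex}^0_b\subseteq\mathbf{Team}_m\mathbf{TxtFex}^0_1$ if and only if $b<2^m$.*
2. *For every $c\in\mathbf N$, $\mathbf{TxtFex}^0_8\not\subseteq\mathbf{Team}_2\mathbf{TxtFex}^c_2$.*

By Theorem 1, $\mathbf{TxtFex}^0_8\subseteq\mathbf{Team}_2\mathbf{TxtFex}^*_2$. So tolerating mistakes can increase the amount of vacillation that a team replaces. By (1), this never happens for a single machine.

## 4 Topological Results

The first lemma is the locking argument of Blum and Blum [BB75], as extended in [OW82, Cas99], in an abstract form.

**Lemma 1** *Let $\sigma$ be in $L$, and let $\mathcal P$ be a countable collection of properties of finite sequences. Suppose that for each text $T\supset\sigma$ for $L$, some $P\in\mathcal P$ holds of all but finitely many $T[s]$. Then there are $P\in\mathcal P$ and $\tau\supseteq\sigma$ in $L$ such that $P$ holds of every $\tau'\supseteq\tau$ in $L$.*

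Proof. Suppose not. List $\mathcal P$ with each member repeated infinitely often. Starting from $\sigma$, alternately extend within $L$ to falsify the next property, and append the next item of a fixed text for $L$. The resulting text contradicts the hypothesis. □

Say that $(\sigma,D)$ *locks* $\mathbf F$ on $L$ if $\sigma$ is in $L$ and $\mathbf F(\tau)\in D$ for all $\tau\supseteq\sigma$ in $L$. Randomized learners require an approximate version.

**Definition 5** Fix $n$ and a randomized learning function $\mathbf F$. A *table* is a map $D$ from $\Omega$ to sets of at most $n$ grammars that depends on only finitely many coin tosses. (For finite $\Omega$, every such map is a table.) Put $\mathrm{gr}(D)=\bigcup_\omega D(\omega)$ and
$$\mathrm{miss}(D,\tau)=\Pr\bigl[D(\omega)\ne\emptyset\ \wedge\ \mathbf F^\omega(\tau)\notin D(\omega)\bigr].$$

Tables are finite objects. By compactness, the computation of $\mathbf F^\omega(\tau)$ reads boundedly many tosses for each $\tau$. Hence $\mathrm{miss}(D,\tau)$ is a rational number computable from the oracle of $\mathbf F$.

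**Lemma 2** *Suppose $\mathbf F$ $(*,n)$-succeeds with probability at least $\theta$ on every text for the r.e. set $L$. Let $\sigma$ be in $L$ and $\varepsilon>0$. There are a table $D$ and $\tau\supseteq\sigma$ in $L$ such that*

1. *$W_p=^*L$ for all $p\in\mathrm{gr}(D)$;*
2. *$\Pr[D(\omega)\neq\emptyset]>\theta-\varepsilon$;*
3. *$\mathrm{miss}(D,\tau')<\varepsilon$ for all $\tau'\supseteq\tau$ in $L$.*

Proof. There are countably many tables. By Lemma 1, it suffices to find, for each text $T$ for $L$, a table satisfying 1 and 2 with $\mathrm{miss}(D,T[s])<\varepsilon$ for almost all $s$.

Let $E_0,E_1,\dots$ list the nonempty sets of at most $n$ grammars for finite variants of $L$. Let $G_j$ be the event that, for some $i\le j$, $\mathbf F^\omega(T[s])\in E_i$ for all $s\ge j$. These events increase to the event of success on $T$, so we can fix $j$ with $\Pr[G_j]>\theta-\varepsilon/2$.

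On $G_j$ let $\widetilde D(\omega)=E_i$ for the least such $i$, and elsewhere let $\widetilde D(\omega)=\emptyset$. This map is measurable and has finite range. So it agrees, outside a set of measure less than $\varepsilon/2$, with a table $D$ taking values in that range. This $D$ works for all $s\ge j$. □

The next lemma is the only use of non-highness. Its final step is the familiar device of taking the largest value attained infinitely often, as in [Cha76].

**Lemma 3** *Suppose $A$ is not high, $t\ge1$, and $\psi$ is partial $A'$-computable. For $\vec e=(e_1,\dots,e_t)$ and $0\le l\le t$, call a tuple of numbers $(\vec e;s_1,\dots,s_l)$* admissible *if*
$$\psi(\vec e;s_1,\dots,s_{k-1})\!\downarrow\ <s_k=\mathrm{card}(W_{e_k})\qquad(1\le k\le l).$$
*If $\psi$ is defined on all admissible tuples with $l<t$, then there is an admissible tuple with $l=t$.*

Proof. Admissibility is decidable in $A'$, by checking $k=1,2,\dots$ in turn. Let $g(s)$ be the maximum of $s$ and the values of $\psi$ on the admissible tuples with $l<t$ whose entries are all at most $s$. Then $g$ is total and $A'$-computable.

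A *chain* of length $l$ for $s_0$ is a sequence $e_1,\dots,e_l\le s_0$ such that each $s_k=\mathrm{card}(W_{e_k})$ is finite and exceeds $g(s_{k-1})$. By induction on $k$, a chain of length $t$ yields the required tuple. Suppose there is no such chain.

Every number has a chain of length $0$. Take the greatest $l<t$ such that infinitely many numbers have a chain of length $l$. Fix $s^*$ such that no $s_0\ge s^*$ has a chain of length $l+1$.

Given $e$, use $A'$ to find some $s_0\ge\max(e,s^*)$ together with a chain of length $l$ for it. Since $e$ does not extend that chain, $W_e$ is finite if and only if $\mathrm{card}(W_e)\le g(s_l)$. Thus $A'$ decides finiteness, and $A$ is high, a contradiction. □

Trees below are finite, rooted and ordered from left to right. An *antichain* is a set of nodes none of which is an ancestor of another.

**Definition 6** A set $X$ of nodes is *$n$-thin* if, for every $u\in X$, each antichain in $X$ consisting of descendants of $u$ has at most $n$ members.

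**Lemma 4** *Suppose $A$ is not high and $\mathbf F$ witnesses $\mathcal C_b\in\mathbf{Prob}_\theta\mathbf{TxtFex}^*_n[A]$ with sample space $\Omega$. Let $0\le\theta'<\theta$. For every tree with at most $b$ leaves, there are $n$-thin sets $X(\omega)$, depending measurably on $\omega\in\Omega$, such that $\Pr[v\in X(\omega)]>\theta'$ for every node $v$.*

Proof. List the nodes in preorder as $v_1,\dots,v_t$, so that each comes after its ancestors and after the nodes to its left. Lower $\theta$ to a rational number still above $\theta'$. Choose a rational $\varepsilon>0$ with $\theta-(t^2+1)\varepsilon>\theta'$. Number the leaves $0,\dots,b'-1$ from left to right, and let $\max v$ be the rightmost leaf in the subtree at $v$.

*The languages.* Given $\vec e=(e_1,\dots,e_t)$, write $e_v=e_k$ for $v=v_k$. Compute a code $z$ for the following array. If $i<r<b'$, then $z_{i,r}=e_v$, where $v$ is the deepest common ancestor of the leaves $i$ and $r$. All other entries are a fixed grammar for $\emptyset$. Put $L_v=V_{z,\max v}$. These languages have two properties.

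(i) Suppose $W_{e_u}$ is finite for every proper ancestor $u$ of $v$. Then $L_v\in\mathcal C_b$, and its infinite columns are exactly $0,\dots,\max v$. A decision procedure for $L_v$ is computable from $\vec e$ and the cardinalities of those sets. Indeed, for $\max v<r<b'$, the deepest common ancestor of $\max v$ and $r$ is a proper ancestor of $v$.

(ii) If $v$ is a child of $u$, then $L_v\subseteq L_u$, and the two agree on all rows below $\mathrm{card}(W_{e_u})$. Indeed, they can differ only in the columns $r$ with $\max v<r\le\max u$. There $L_u$ has all rows from $z$ on, while $L_v$ is cut off at $\mathrm{card}(W_{e_u})$.

*The certificates.* Given certificates for the earlier nodes, a *certificate* for $v$ is a sequence $\sigma_v$, a table $D_v$ and a number $c_v$ such that:

(a) $\sigma_v$ is in $L_v$, and it extends $\sigma_u$ if $v$ has parent $u$;

(b) $\Pr[D_v(\omega)\ne\emptyset]>\theta-\varepsilon$, and $\mathrm{miss}(D_v,\tau)<\varepsilon$ for all $\tau\supseteq\sigma_v$ in $L_v$;

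(c) $W_p\subseteq L_v\cup\{0,\dots,c_v\}$ for all $p\in\mathrm{gr}(D_v)$;

(d) $\mathrm{gr}(D_v)\cap\mathrm{gr}(D_u)=\emptyset$ for every earlier node $u$ that is not an ancestor of $v$.

Given a decision procedure for $L_v$, these conditions are $\Pi^0_1$ in $A$, hence decidable in $A'$. They do not assert that the grammars are nearly correct.

Define $\psi(\vec e;s_1,\dots,s_l)$ for $l<t$ as follows. Treating each $s_k$ as $\mathrm{card}(W_{e_k})$, search for the least certificates for $v_1,\dots,v_{l+1}$ in turn. Return the greatest row occurring in $\sigma_{v_{l+1}}$, or $0$ if there is none. The search at $v_k$ uses only $\vec e,s_1,\dots,s_{k-1}$.

We check that $\psi$ halts on admissible tuples. For such a tuple the first $l$ searches succeed. Let $v=v_{l+1}$. By (i), $L_v\in\mathcal C_b$. If $v$ has parent $u$, admissibility puts every row of $\sigma_u$ below $\mathrm{card}(W_{e_u})$, so $\sigma_u$ is in $L_v$ by (ii).

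Apply Lemma 2 to $L_v$, starting from $\sigma_u$, or from the empty sequence at the root. This gives (a) and (b), and also (c) for large $c_v$. Each grammar obtained generates infinitely many numbers in column $\max v$. If $u'$ is an earlier non-ancestor, then $\max u'<\max v$. So by (i) and (c), each grammar in $\mathrm{gr}(D_{u'})$ generates only finitely many numbers in that column. This gives (d). Hence a certificate exists and the search halts.

By Lemma 3, we may now fix $\vec e$ for which all nodes have certificates.

*The thin sets.* If $u$ equals $v$ or is an ancestor of $v$, then $\sigma_v$ extends $\sigma_u$ and is in $L_u$. Call $\omega$ *bad* if, for some such pair, $D_u(\omega)\ne\emptyset$ and $\mathbf F^\omega(\sigma_v)\notin D_u(\omega)$. By (b), this has probability at most $t^2\varepsilon$.

Put $X(\omega)=\emptyset$ for bad $\omega$, and $X(\omega)=\{v\mid D_v(\omega)\ne\emptyset\}$ otherwise. Each node belongs to $X(\omega)$ with probability greater than $\theta'$.

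Finally, let $u\in X(\omega)$, and let $Y\subseteq X(\omega)$ be an antichain of descendants of $u$. For $v\in Y$ we have $\mathbf F^\omega(\sigma_v)\in D_u(\omega)\cap D_v(\omega)$. By (d), these grammars are distinct. Therefore $\mathrm{card}(Y)\le\mathrm{card}(D_u(\omega))\le n$. □

## 5 Sorted Learning Functions

The next lemma is essentially the first step of Case's construction of order independent learners [Cas99].

**Lemma 5** *Let $\mathcal L\in\mathbf{TxtFex}^0_b$. There is a computable map from finite sequences to $b$-tuples of grammars that, for each $L\in\mathcal L$, converges to the same tuple on all texts for $L$. That tuple contains a grammar for $L$.*

Proof. Let $\mathbf F$ learn $\mathcal L$, and effectively list all pairs $(\sigma,\vec p)$ with $\vec p$ a $b$-tuple. On $T[s]$, test the first $s$ pairs. A pair passes if $\sigma$ is in $\mathrm{content}(T[s])$, and $\mathbf F(\tau)$ occurs in $\vec p$ for every $\tau\supseteq\sigma$ in $\mathrm{content}(T[s])$ of length at most $s$. Output the tuple of the first pair that passes, or a default tuple if none does.

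By Lemma 1, some pair locks $\mathbf F$ on $L$. The first such pair eventually always passes, and each earlier pair eventually always fails. Its tuple contains a grammar for $L$, since $\mathbf F$ succeeds on the texts for $L$ that extend its sequence. □

At the cost of finitely many mistakes, this tuple can be sorted so that its correct entries are adjacent.

**Lemma 6** *Let $\mathcal L\in\mathbf{TxtFex}^0_b$. From a finite sequence one can compute grammars $q_k$ and scores $\alpha_k$ for $k<b$, and intervals*
$$\{0,\dots,b-1\}=J_b\supset J_{b-1}\supset\dots\supset J_1,\qquad\mathrm{card}(J_j)=j,$$
*with the following property. For each $L\in\mathcal L$ there is a nonempty interval $S\subseteq J_b$ such that, on every text for $L$:*

1. *each $q_k$ converges, and for $k\in S$ its limit generates a finite variant of $L$;*
2. *$\alpha_k\to\infty$ for $k\in S$, while $\alpha_k$ is eventually constant for $k\notin S$;*
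3. *for $\mathrm{card}(S)\le j\le b$, $J_j$ converges to an interval containing $S$.*

Proof. Order sets lexicographically by their characteristic functions. Given $\vec p=(p_0,\dots,p_{b-1})$, let $U_0,\dots,U_{b-1}$ be the sets $W_{p_i}$ in nondecreasing order, with repetitions kept. Let $U_{0,s},\dots,U_{b-1,s}$ be the finite sets $W_{p_i,s}$ sorted likewise. From $\vec p$ compute a grammar $q_k$ for $\bigcup_sU_{k,s}$.

Choose $x$ such that any two distinct sets among the $W_{p_i}$ differ below $x$. Once all their enumerations have settled below $x$, each $U_{k,s}$ equals $W_{p_i,s}$ for some $i$ with $W_{p_i}=U_k$. So $U_{k,s}$ converges pointwise to $U_k$ and is eventually contained in it. Hence $W_{q_k}=^*U_k$.

On $T[s]$, apply this to the tuple from Lemma 5, and put $\alpha_k=\mathrm{agr}(U_{k,s},T[s])$. For the limit tuple, $S=\{k\mid U_k=L\}$ is a nonempty interval. This gives 1, and Remark 1 gives 2.

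Obtain $J_{j-1}$ from $J_j$ by deleting the endpoint of lower score, the left one in a tie. Suppose $J_j$ has settled and properly contains $S$. If exactly one endpoint is outside $S$, that one is eventually always deleted. If both are outside, their scores settle, and so does the choice. Now 3 follows by downward induction. □

To *play* a set $M\subseteq J_b$ is to output $q_k$ for the least $k\in M$ of highest score, or $0$ if $M=\emptyset$. Lemma 6 has the following immediate consequence.

**Remark 2** If the sets played converge to a set of at most $n$ positions that meets $S$, then the learner $(*,n)$-succeeds.

## 6 Proofs Deferred from Section 3

The simulations below resemble the halving algorithm of on-line prediction [BF72] and its list and randomized versions [MSTY23, BP19], with team members in the role of prediction errors.

**Proof of Theorem 1.** Proposition 1 gives $1\Rightarrow2$.

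*$2\Rightarrow3$.* Suppose 2 holds, $A$ is not high, and $b\ge(n+1)^m$. Apply Lemma 4 to the complete $(n+1)$-ary tree of height $m$, with $\Omega=\{1,\dots,m\}$, $\theta=1/m$ and $\theta'=0$. The tree is then covered by $n$-thin sets $X(1),\dots,X(m)$. Color each node with some $j$ such that it belongs to $X(j)$.

Let $U$ be the set of nodes $v$ such that no color repeats on the path from the root to $v$, inclusive. Then $U$ contains the root and is closed under ancestors. It contains no leaf, because a path to a leaf has $m+1$ nodes. Let $B$ be the set of children of members of $U$ that are not in $U$. Then $B$ is an antichain, and
$$\mathrm{card}(B)=(n+1)\,\mathrm{card}(U)-(\mathrm{card}(U)-1)=n\,\mathrm{card}(U)+1.$$
Every member of $B$ shares its color with an ancestor in $U$. By thinness, each member of $U$ is such an ancestor for at most $n$ members of $B$. So $\mathrm{card}(B)\le n\,\mathrm{card}(U)$, a contradiction.

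*$3\Rightarrow1$.* Let $\mathbf F$ witness $\mathcal L\in\mathbf{TxtFex}^0_b$.

Suppose first that $b<(n+1)^m$, and use Lemma 6. For $0\le h<m$, team member $h$ puts
$$w=(n+1)^h,\qquad j=\min\bigl(b,(n+1)w-1\bigr).$$
It plays the set consisting of the $w$-th, $2w$-th, $\dots$ elements of $J_j$. This set has $\lfloor j/w\rfloor\le n$ elements.

Given $L\in\mathcal L$, some $h<m$ satisfies $w\le\mathrm{card}(S)<(n+1)w$. For this $h$, $J_j$ converges to an interval containing $S$. Since $S$ comprises at least $w$ consecutive positions, it meets the set played. By Remark 2, member $h$ succeeds.

Suppose instead that $A$ is high. Then the relation $W_p=W_q$ has an $A$-computable approximation. On $T[s]$, output $\mathbf F(T[k])$ for the least $k\le s$ such that this grammar appears at stage $s$ to be equivalent to $\mathbf F(T[s])$. Take $k=s$ if there is none.

On a text for $L\in\mathcal L$, $\mathbf F$ outputs only finitely many grammars, so the approximation is eventually right on all pairs of them. The new learner therefore converges to the first correct conjecture of $\mathbf F$. □

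**Proof of Theorem 2.** We prove the failures first. Suppose $\mathcal C_b\in\mathbf{Prob}_\theta\mathbf{TxtFex}^*_n[A]$. Give the nodes of a tree with $b$ leaves nonnegative weights of total $\Sigma$, so that every $n$-thin set weighs at most $1$. Taking the expected weight of $X(\omega)$ in Lemma 4 gives $\theta'\Sigma\le1$ for all $\theta'<\theta$. Hence
$$\theta\le1/\Sigma.\tag{2}$$

*Failure in part 1.* Take a root with $b$ children. Give the root weight $1-n/b$ and each child weight $1/b$. A thin set either omits the root or contains at most $n$ children, so it weighs at most $1$. Here $\Sigma=2-n/b$, and (2) is the required bound.

*Failure in parts 2 and 3.* Put $\ell=m-1$. Start with the complete $(n+1)$-ary tree of height $\ell$. Give each bottom node between $1$ and $n+1$ children, making $b$ leaves in all. This is possible since $(n+1)^\ell\le b<(n+1)^m$. Give weight $\frac12(n+1)^{-d}$ to each node of depth $d\le\ell$, and weight $\frac1{2n}(n+1)^{-\ell}$ to each leaf.

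Let $X$ be thin, and let $u\in X$ have depth $d\le\ell$. On each deeper level, $X$ contains at most $n$ descendants of $u$. So $u$ and its descendants in $X$ weigh at most
$$\tfrac12(n+1)^{-d}+\tfrac n2\sum_{k=d+1}^{\ell}(n+1)^{-k}+\tfrac12(n+1)^{-\ell}=(n+1)^{-d}.$$
The bound $(n+1)^{-d}$ also holds for a leaf, where $d=m$, because $2n\ge n+1$.

The topmost members of $X$ form an antichain. By Kraft's inequality, the sum of $(n+1)^{-d}$ over them is at most $1$. Thus (2) applies with
$$\Sigma=\frac12\Bigl(m+\frac{b}{n(n+1)^{m-1}}\Bigr).$$

We turn to the inclusions. The one in part 3 follows from Theorem 1. For the other two, fix $\mathcal L\in\mathbf{TxtFex}^0_b$ and use Lemma 6 and Remark 2.

*Inclusion in part 1.* Let $\theta=b/(2b-n)$. With probability $1-\theta$, play $J_n$. With probability $\theta$, choose $u<b$ uniformly and play
$$M_u=\{\lfloor(u+ib)/n\rfloor\mid 0\le i<n\}.$$
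This set meets $S$ exactly when some $x\equiv u\pmod b$ has $\lfloor x/n\rfloor\in S$. The $x$ with $\lfloor x/n\rfloor\in S$ are $n\,\mathrm{card}(S)$ consecutive integers. So $M_u$ meets $S$ with probability $\min(1,n\,\mathrm{card}(S)/b)$.

If $\mathrm{card}(S)>n$, this probability is $1$, and the learner succeeds with probability at least $\theta$. If $\mathrm{card}(S)\le n$, playing $J_n$ succeeds, so the total is at least $1-\theta+\theta n/b=\theta$.

*Inclusion in part 2.* For $j\ge2$, let $w_j$ be the largest power of $2$ strictly below $j$. For an interval $J$ of size $j\ge2$, let $\nu_J$ be the average of the uniform distributions on two windows: the first $w_j$ and the last $w_j$ elements of $J$. For a singleton $J$, let $\nu_J$ be the point mass.

The distribution $\nu_{J_{j-1}}$ is also the average over the two end windows of $J_{j-1}$ of width $w_j$. Indeed, either $w_{j-1}=w_j$, or $j-1=w_j$ and both descriptions give the uniform distribution.

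In passing from $J_j$ to $J_{j-1}$, one window of width $w_j$ stays fixed and the other slides one step. Let $k_j$ be the position that enters the sliding window. Writing $\delta_k$ for the point mass at $k$, we obtain
$$\nu_{J_{j-1}}\le\nu_{J_j}+\frac{\delta_{k_j}}{2w_j}.\tag{3}$$

Define $\theta$ by
$$\frac1\theta=1+\sum_{j=2}^b\frac1{2w_j}=1+\frac{m-1}2+\frac{b-2^{m-1}}{2^m}=\frac12\Bigl(m+\frac b{2^{m-1}}\Bigr).$$
For $k<b$, the learner plays $\{k\}$ with probability $\theta\,\nu_{J_b}(\{k\})$. For $2\le j\le b$, it plays $\{k_j\}$ with probability $\theta/(2w_j)$.

For $j>\mathrm{card}(S)$ the position $k_j$ converges, and $J_{\mathrm{card}(S)}$ converges to $S$. Applying (3) to the limit values shows that the success probability is at least
$$\theta\Bigl(\nu_{J_b}(S)+\sum_{j>\mathrm{card}(S)}\frac{\delta_{k_j}(S)}{2w_j}\Bigr)\ge\theta\,\nu_S(S)=\theta.\qquad\square$$

**Proof of Theorem 3.** *Part 1.* Necessity follows from Theorem 1. Let $b<2^m$, and use the tuple $\vec p$ of Lemma 5.

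Member $h<m$ puts $w=2^h$. It selects the $\min(b,2w-1)$ indices $i$ with the highest values of $\mathrm{agr}(W_{p_i,s},T[s])$, breaking ties by index. From $\vec p$ and the selection, it computes a grammar for the numbers lying in $W_{p_i}$ for at least $w$ selected $i$.

For some $h$, the number of correct entries of the limit tuple is at least $w$ and less than $2w$. By Remark 1, that member's selection converges and includes all the correct entries. It includes at most $w-1$ others, so the resulting grammar is exactly correct.

*Part 2.* The construction plays a small enumeration game of the kind studied in [Sol77, SZV23]. Let $z$ code a pair of programs $\mathbf F_1,\mathbf F_2$. Uniformly in $z$, we enumerate eight sets $H_1,\dots,H_8$ with minimum $z$. By Remark 1, the class of all these sets, over all $z$, is in $\mathbf{TxtFex}^0_8$. We ensure that if $\mathbf F_1$ and $\mathbf F_2$ are total, then both fail to $(c,2)$-succeed on some text for some $H_i$.

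Let $Z=\{x\mid x\ge z\}$. List all triples $(j,\sigma,\{p,q\})$ with $j\in\{1,2\}$ and $\sigma$ in $Z$. Phase $k$ treats the $k$-th triple. It chooses $y\ge z+k$ above $\mathrm{content}(\sigma)$ and above everything enumerated so far, and puts $z,\dots,y$ into all eight sets. It then searches for a counterexample to the assertion that $(\sigma,\{p,q\})$ locks $\mathbf F_j$ on $Z$. The phase ends when one is found. During the search, it runs the procedure below.

Choose disjoint blocks $B_1,B_2,B_3$ above $y$, each of size $2c+1$. Let $R$ be the set of all numbers above these blocks. A grammar *claims* a block once it has enumerated $c+1$ elements of it.

To *attack* with three of the sets and a block $B$, first enlarge each of the three to $E$, the union of $B$ and their present contents. Then go through all pairs $(\tau,D)$ with $\tau\supseteq\sigma$ in $E\cup R$ and $\mathrm{card}(D)\le2$. For the $i$-th pair, put $\mathrm{content}(\tau)$ and the first $i$ elements of $R$ into all three sets. Move to the next pair when a counterexample shows that $(\tau,D)$ does not lock $\mathbf F_{3-j}$ on $E\cup R$. While waiting, enumerate into the three sets the members of $R$ congruent to $0$, $1$ and $2$ modulo $3$, respectively.

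An attack that runs forever defeats $\mathbf F_{3-j}$ on some text extending $\sigma$ for one of its three sets. If every pair is refuted, all three sets equal $E\cup R$, and this follows from Lemma 1. Otherwise some $(\tau,D)$ is a lock. The three sets then contain $\mathrm{content}(\tau)$, lie within $E\cup R$, and differ pairwise infinitely. The two grammars in $D$ cannot serve all three.

The procedure has four steps.

1. Attack with $H_1,H_2,H_3$ and $B_1$ until $p$ or $q$ claims $B_1$. Rename them so that $p$ does.
2. Attack with $H_4,H_5,H_6$ and $B_2$ until $q$ claims $B_2$.
3. Attack with $H_1,H_2,H_4$ and $B_3$ until $p$ or $q$ claims $B_3$.
4. If $p$ did, attack with $H_3,H_7,H_8$. Otherwise attack with $H_6,H_7,H_8$. Use the empty block, and do not stop.

If every phase ends, all eight sets equal $Z$, and neither learner has a lock on $Z$ with two grammars. By Lemma 1, the team fails on some text for $Z$.

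Otherwise some phase is permanent. Then $(\sigma,\{p,q\})$ locks $\mathbf F_j$ on $Z$, and one step runs forever. We check that $p$ and $q$ each make more than $c$ mistakes on each of the three sets of that step.

- In step 1 or 3, each omits at least $c+1$ elements of the current block.
- In step 2, $q$ omits at least $c+1$ elements of $B_2$, and $p$ claims $B_1$, which the three sets avoid.
- In the first alternative of step 4, the sets avoid $B_3$ and $B_2$, claimed by $p$ and $q$ respectively.
- In the second alternative, they avoid $B_1$ and $B_3$, claimed by $p$ and $q$ respectively.

So $\mathbf F_j$ fails on every text extending $\sigma$ for these three sets, and $\mathbf F_{3-j}$ fails on at least one such text. □

## 7 Concluding Remarks

Case [Cas99] proposed, as an informal thesis, that self-referential witnesses foreshadow natural ones. The classes $\mathcal C_b$ are a step in that direction, since their members are ultimately periodic and uniformly decidable. Which such sets belong to the class still depends on the halting behavior of programs.

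Three quantitative questions remain.

1. For $n\ge2$ and $b>n(n+1)$, Theorem 2 determines the best probability only to within a factor of two. What is its exact value?
2. Theorem 3 shows that the threshold $(n+1)^m$ can fail when the team's grammars must be exactly correct. What replaces it for $n\ge2$?
3. Our lower bounds apply a fortiori when the simulated learner may itself make mistakes. Does the threshold $(n+1)^m$ remain attainable for $\mathbf{TxtFex}^*_b$?
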